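# Exponential strong converse for the quantum and private capacities of all bosonic Gaussian channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an exponential strong converse for the unconstrained quantum and private capacities of every bosonic Gaussian channel on finitely many modes, whenever the capacity is finite. This includes thermal attenuators, noisy amplifiers, and additive-noise channels, whose capacities are not known in general. If the channel has a dilation with $k$ vacuum modes, then every code for $n$ uses whose rate exceeds the quantum capacity by $\Delta\le\pi^2k/2$ nats has fidelity at most $\exp(-n\Delta^2/(\pi^2k))$. For private codes, the fidelity with an ideal key obeys the same bound above the private capacity, with $\Delta/2$ in place of $\Delta$. Exponential decay persists when the vacuum is replaced by any state with a finite photon-number moment of some positive order, and it can fail when only logarithmic moments are finite. For Gaussian channels we also prove a strong converse at the energy-constrained quantum capacity, under a photon-number occupation constraint. The proofs apply the three-lines theorem to an operator family generated by the photon number of the ancilla modes.

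## 1 Introduction

A capacity is a sharp threshold only if every code of larger rate fails with probability tending to one. This is the strong converse property. In infinite dimension it cannot be taken for granted. A channel that erases an infinite-dimensional input with probability $1/2$ has zero quantum capacity, yet one use transmits any number of qubits with fidelity $1/2$.

Wilde [1] proved the property for the pure-loss bosonic channel without an energy constraint. At a rate $\Delta$ nats above the quantum capacity, his bound on the fidelity is
$$
F\le \frac{16}{16+n\Delta^2}+e^{-n\Delta/2}.
$$
He asked whether the decay is exponential, whether the argument extends to noisy Gaussian channels, and what happens at energy-constrained thresholds. His proof relies on degradability and on the symmetry of a balanced beam splitter, which noisy channels lack. Nor is there a general capacity formula to aim at. The quantum capacity is known for pure loss [2, 3] and for thermal channels with sufficiently low noise [4], but it is open for general thermal channels; see [5].

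**Literature review.** For Gaussian channels, the transposition bound of Holevo and Werner [2] and the bounds of Wilde, Tomamichel, and Berta [6] give rates above which the fidelity vanishes. These rates match the capacity in special cases, such as the quantum-limited amplifier, but in general they exceed it.

In finite dimension, Morgan and Winter [7] proved a "pretty strong" converse for degradable channels. Exponential strong converses for that class appear in [8, 9]. Cheng and Tomamichel [10], Beigi and Tomamichel [11], and Cheng, Hirche, and Tomamichel [12] cover, between them, the quantum and private capacities of all finite-dimensional channels. Their estimates depend on the local dimensions. Truncating a bosonic channel therefore gives no bound that is uniform over codes of unbounded energy.

Under a photon-number cutoff, Adesso, Lami, and Giovannetti [13] proved a strong converse for classical communication over single-mode Gaussian channels, using a polynomial filter and projective-norm estimates. Pirandola [14] treats assisted communication over pure loss under a cutoff. We know of no earlier strong converse at the unassisted quantum or private capacity of a general Gaussian channel.

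**Contribution and proof idea.** We prove one explicit fidelity bound for all Gaussian channels. Apart from the capacity, it depends on the channel only through the number of vacuum modes in a dilation.

The starting point is due to Beigi and Tomamichel [11]. A code of fidelity $F$ determines an ideal vector whose squared overlap with the range of the Stinespring isometry is at least $F$. One projects this vector onto the range and controls the loss of entropy by a projective tensor norm across the receiver and the environment. Lemma 1 below is their estimate. From [1] we take the idea of describing the range as the kernel of a photon-number operator $N$.

We add two ingredients. First, for real $w\in[0,1)$, the operator $w^N$ is an integral of displacements with total weight $2/(1+w)$ per mode. Displacements factor across the receiver and the environment for every Gaussian dilation, so neither energy nor dimension enters. Second, $w^N$ is a contraction for all complex $|w|\le1$, and at $w=0$ it is the required projector. Interpolation on a slit disc turns these facts into a bound on the von Neumann conditional entropy of the projected vector. This replaces the polynomial approximation and smoothing of [11]. Complex interpolation is an established tool for entropy inequalities [15], and our test functional is related to the tilted states of [10].

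**Paper organization.** Section 2 defines the codes and states the results. Section 3 proves the interpolation inequality, and Section 4 verifies its hypothesis for bosonic dilations. Section 5 constructs the ideal vectors, and Section 6 completes the proofs. Section 7 lists open questions. Appendix A extends two coding theorems to infinite-dimensional outputs, and Appendix B gives two examples that limit further improvement.

## 2 Channels, code model, and main theorems

### 2.1 Notation and bosonic channels

Hilbert spaces are separable, logarithms are natural, and rates are in nats. We write $\|\cdot\|$ for vector and operator norms, and $\|\cdot\|_1,\|\cdot\|_2$ for the trace and Hilbert–Schmidt norms. For a vector $v$, not necessarily normalized, a subscript denotes a marginal of $|v\rangle\langle v|$.

Let $R$ be finite dimensional. The conditional entropy $H(R|E)=H(RE)-H(E)$ is uniformly continuous in trace norm, with a modulus depending only on $\dim R$ [16, Lemma 2]. For infinite-dimensional $E$ we use its continuous extension. By approximation, $H(R|E)=-H(R|L)$ for every pure state on $RLE$.

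On $k$ modes, let $\hat n=\sum_j a_j^\dagger a_j$ and $W(\xi)=\exp\sum_j(\xi_ja_j^\dagger-\bar\xi_ja_j)$. Let $d\xi$ be Lebesgue measure on $\mathbb C^k$ divided by $\pi^k$. A trace-class operator $O$ has characteristic function $\chi_O(\xi)=\operatorname{Tr}[OW(\xi)]$, and [17, Ch. 5]
$$
\int|\chi_O|^2\,d\xi=\|O\|_2^2,\qquad O=\int\chi_O(\xi)W(-\xi)\,d\xi. \tag{1}
$$
The second identity holds weakly whenever $\chi_O$ is integrable. A Gaussian unitary conjugates each displacement $W(\xi)$ into a displacement times a phase.

We consider channels of the form
$$
\mathcal N(\rho)=\operatorname{Tr}_E[V\rho V^\dagger],\qquad V|\psi\rangle_A=U\big(|\psi\rangle_A\otimes|\omega\rangle_D\big), \tag{2}
$$
where $U:AD\to BE$ is a Gaussian unitary on finitely many modes and $D$ consists of $k\ge1$ modes. If $\omega$ is the vacuum, we call $\mathcal N$ a *Gaussian channel with $k$ vacuum ancillas*.

Every Gaussian channel from $m$ modes to $m$ modes has this form with $k\le2m$ [18]. Adding vacuum inputs or discarding outputs gives a finite $k$ for unequal mode numbers too. Thus $k=2$ suffices for every one-mode Gaussian channel, and $k=1$ suffices for pure loss.

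### 2.2 Codes and fidelity

An $(n,M)$ *quantum code* consists of a state $\rho_{RA^n}$ and a decoding channel $\mathcal D:B^n\to\widehat R$, where $\dim R=\dim\widehat R=M$. With $\Phi_M$ a maximally entangled vector, its fidelity is
$$
F=\langle\Phi_M|(\mathrm{id}_R\otimes\mathcal D\circ\mathcal N^{\otimes n})(\rho)|\Phi_M\rangle .
$$
This is the entanglement-generation model of [1].

An $(n,M)$ *private code* consists of states $\rho_1,\dots,\rho_M$ on $A^n$ and a measurement $\{\Lambda_x\}_{x=1}^M$ on $B^n$. Let $\sigma_{X\widehat XE^n}$ be the joint state of a uniform message, its estimate, and the environment. As in [6], reliability and secrecy are measured together by
$$
F=\sup_{\tau}F_\tau,\qquad F_\tau=\Big\|\sqrt\sigma\sqrt{\overline\Phi_M\otimes\tau}\Big\|_1^2,\qquad \overline\Phi_M=\frac1M\sum_x|xx\rangle\langle xx|,
$$
where $\tau$ ranges over states of $E^n$.

The capacities $Q(\mathcal N)$ and $P(\mathcal N)$ are the suprema of the rates $\frac1n\ln M$ attainable with $F\to1$ by quantum and private codes, respectively. No energy constraint is imposed. In each statement we assume that the relevant capacity is finite, since otherwise no rate exceeds it. Put
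$$
c(t)=2-2\cos(\pi t/2)\le\pi^2t^2/4 .
$$

**Theorem 1 (Unconstrained fidelity bound).** *Let $\mathcal N$ be a Gaussian channel with $k$ vacuum ancillas. For an $(n,M)$ code, set*
$$
\delta=\begin{cases}\ln M-nQ(\mathcal N)&\text{for a quantum code},\\ \tfrac12\big(\ln M-nP(\mathcal N)\big)&\text{for a private code}.\end{cases} \tag{3}
$$
*Then, for every $t\in[0,1]$,*
$$
F\le\exp\big(-t\delta+nk\,c(t)\big). \tag{4}
$$
*In particular, $F\le e^{2nk-\delta}$, and*
$$
F\le\exp\Big(-\frac{\delta^2}{\pi^2nk}\Big)\qquad\text{if }0\le\delta\le\frac{\pi^2nk}2. \tag{5}
$$

**Corollary 1 (Exponential strong converse).** *Let $\mathcal N$ be as in Theorem 1, and let $0<\Delta\le\pi^2k/2$. A quantum code of rate at least $Q(\mathcal N)+\Delta$ has $F\le e^{-n\Delta^2/(\pi^2k)}$. A private code of rate at least $P(\mathcal N)+\Delta$ has $F\le e^{-n\Delta^2/(4\pi^2k)}$. If $F\ge e^{-\pi^2nk/4}$, then quantum and private codes satisfy, respectively,*
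$$
\ln M\le nQ(\mathcal N)+\pi\sqrt{nk\ln(1/F)},\qquad \ln M\le nP(\mathcal N)+2\pi\sqrt{nk\ln(1/F)}. \tag{6}
$$

*Proof.* In (4), take in turn $t=2\Delta/(\pi^2k)$, $t=\Delta/(\pi^2k)$, and $t=\frac2\pi\sqrt{\ln(1/F)/(nk)}$. If $F=1$, obtain (6) by letting $t\downarrow0$. ∎

For pure loss, the $O(1/n)$ decay of [1] thus becomes $e^{-n\Delta^2/\pi^2}$. The Chebyshev-type bound of [1] can still be the smaller one when $\delta$ is a small multiple of $\sqrt n$.

The ancilla state need not be Gaussian.

**Theorem 2 (Non-Gaussian ancillas).** *Let $\mathcal N$ have the form (2), with $\langle\omega|(1+\hat n)^\alpha|\omega\rangle<\infty$ for some $\alpha>0$. There is $C>0$, depending only on $k$, $\alpha$, and this moment, such that every quantum or private code whose rate exceeds the corresponding capacity by at least $\Delta>0$ satisfies*
$$
F\le\exp\big(-Cn\min\{\Delta,\Delta^2\}\big).
$$

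Mixed ancilla states with such a moment are included. The canonical purification has the same photon-number distribution on both halves, so its moment of order $\alpha$ is also finite, and the purifying modes are assigned to $E$. In particular, Theorem 2 covers a beam splitter with an arbitrary finite-energy environment.

Next, let $Q(\mathcal N,N_S)$ be the quantum capacity when the mean input photon number per use is at most $N_S$ [19].

**Theorem 3 (Occupation constraint).** *Let $\mathcal N$ be a Gaussian channel, and let $N_S,\Delta>0$. There is $C>0$ such that every $(n,M)$ quantum code with $\ln M\ge n(Q(\mathcal N,N_S)+\Delta)$ satisfies*
$$
\sqrt F\le\sqrt p+e^{-Cn},
$$
*where $p$ is the probability that its input contains more than $nN_S$ photons.*

Appendix B shows that the orders $\Delta^2$ and $\sqrt n$ in the quantum bounds of Corollary 1 cannot be improved over the class of Gaussian channels. It also shows that Theorem 2 fails if one assumes only that all moments of $\ln(1+\hat n)$ are finite.

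## 3 An entropy bound for projected vectors

In this section $R$ has finite dimension $d$, while $L$ and $E$ are arbitrary. Vectors belong to $R\otimes L\otimes E$, and the operators $O$ and $N$ act on $L\otimes E$.

### 3.1 Projective norms

Let $\|O\|_\pi\in[0,\infty]$ be the infimum of $\int|h|\,d\nu$ over weak integral representations
$$
O=\int h(x)\,S_x\otimes T_x\,d\nu(x), \tag{7}
$$
where $S_x$ and $T_x$ are measurable families of contractions on $L$ and $E$. Then $\|O\|\le\|O\|_\pi$. For $0<s\le1$, define
$$
\|O\|_{[s]}=\inf\Big\{\sum_j\|O_j\|^{1-s}\|O_j\|_\pi^{s}\ :\ O=\sum_jO_j\Big\}.
$$
A decomposition of finite cost converges absolutely in operator norm. The quantity $\|\cdot\|_{[s]}$ is homogeneous and subadditive, and $\|O\|_{[1]}\le\|O\|_\pi$. Multiplying representations shows that both norms are submultiplicative under tensor products, for the cut $LL':EE'$. In particular, adjoining an identity on either side does not increase them. Theorems 1 and 3 need only $s=1$.

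For a vector $v$, put
$$
\lambda(v)=\inf\{\operatorname{Tr}\tau:\ \tau\ge0,\ v_{RE}\le I_R\otimes\tau\}.
$$
Thus $-\ln\lambda(v)$ is the conditional min-entropy of $R$ given $E$. Since $v_{RE}\le d\,I_R\otimes v_E$, we have $\lambda(v)\le d\|v\|^2$. We will repeatedly use that a contraction applied to a traced-out system can only decrease the remaining marginal in the operator order.

**Lemma 1** (from the proof of [11, Theorem 4]). *If $\|O\|_\pi<\infty$, then $\lambda(Ov)\le\|O\|_\pi^2\,\lambda(v)$.*

*Proof.* Suppose that $v_{RE}\le I\otimes\tau$. Take a representation (7), and put $\Gamma=\int|h|\,d\nu$ and $v_x=(S_x\otimes T_x)v$. Then $(v_x)_{RE}\le I\otimes T_x\tau T_x^\dagger$. By Cauchy–Schwarz,
$$
|Ov\rangle\langle Ov|\le\Gamma\int|h(x)|\,|v_x\rangle\langle v_x|\,d\nu(x).
$$
Hence $(Ov)_{RE}\le I\otimes\Gamma\int|h|\,T_x\tau T_x^\dagger\,d\nu$. The operator on $E$ has trace at most $\Gamma^2\operatorname{Tr}\tau$. ∎

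### 3.2 An analytic family of tests

Let $u$ be a unit vector whose marginals have finite rank. With powers taken on the supports, define
$$
\ell_z(v)=\langle u|\,I_R\otimes u_L^{z/2}\otimes u_E^{-z/2}\,|v\rangle,\qquad z\in\mathbb C.
$$
This is a finite sum of terms $e^{az}\langle e|v\rangle$ with real $a$ and fixed vectors $e$. It is therefore entire in $z$ and bounded on vertical strips.

**Lemma 2.** *For $0\le x\le1$ and real $y$,*
$$
|\ell_{x+iy}(v)|\le\|v\|^{1-x}\lambda(v)^{x/2}, \tag{8}
$$
$$
\ell_x(u)\ge\exp\big(-\tfrac x2H(R|E)_u\big). \tag{9}
$$

*Proof.* For $\operatorname{Re}z=0$, the operator defining $\ell_z$ is a contraction, so $|\ell_z(v)|\le\|v\|$.

Let $\operatorname{Re}z=1$, and suppose that $v_{RE}\le I\otimes\tau$. Take a Schmidt decomposition $u=\sum_j\sqrt{p_j}\,l_j\otimes f_j$ across $L:RE$, and put $g_j=(I_R\otimes u_E^{-\bar z/2})f_j$. Then
$$
\ell_z(v)=\sum_jp_j^{(1+z)/2}\langle l_j\otimes g_j|v\rangle,\qquad |\langle l_j\otimes g_j|v\rangle|^2\le\langle g_j|v_{RE}|g_j\rangle .
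$$
The coefficients have moduli $p_j$, which sum to one. Cauchy–Schwarz gives
$$
|\ell_z(v)|^2\le\sum_jp_j\langle g_j|I\otimes\tau|g_j\rangle=\operatorname{Tr}\big[u_E\,u_E^{-z/2}\,\tau\,u_E^{-\bar z/2}\big]\le\operatorname{Tr}\tau .
$$
The last step holds because $u_E^{-\bar z/2}u_Eu_E^{-z/2}$ is the support projector of $u_E$. This proves (8) at $x=0$ and $x=1$. The three-lines theorem gives the intermediate values.

The vector $u$ lies in the supports of $u_L$ and $u_E$, which commute. Jensen's inequality for the observable $\ln u_L-\ln u_E$ yields $\ell_x(u)\ge\exp\big(\frac x2[H(E)_u-H(L)_u]\big)$. Since $H(L)_u=H(RE)_u$, this is (9). ∎

Apply (8) and Lemma 1 to each term of a decomposition $O=\sum_jO_j$, and sum. The result is
$$
|\ell_{s+iy}(Ov)|\le\|O\|_{[s]}\,\|v\|^{1-s}\lambda(v)^{s/2}. \tag{10}
$$

### 3.3 The projection inequality

Call a self-adjoint operator $N$ on $L\otimes E$ an *$(s,\kappa)$-counter* if its spectrum lies in $\{0,1,2,\dots\}$ and
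$$
\|w^N\|_{[s]}\le\exp\Big(\kappa\,\frac{1-w}{1+w}\Big)\qquad\text{for }0\le w<1. \tag{11}
$$
Here $0^N$ is the projector onto $\ker N$.

**Proposition 1.** *Let $N$ be an $(s,\kappa)$-counter, and let $\Pi$ project onto its kernel. Suppose that $\|\phi\|\le1$ and $f=\|\Pi\phi\|^2>0$. Then $\psi=\Pi\phi/\sqrt f$ satisfies, for $0<t\le1$,*
$$
H(R|E)_\psi\ge-\ln\lambda(\phi)-\frac{\ln(1/f)+\kappa\,c(t)}{st}. \tag{12}
$$

*Proof.* Fix $u$ as in Section 3.2, and put $\beta=\sin(\pi t/2)\in(0,1]$. On the strip $0\le\operatorname{Re}z\le1$, define
$$
w(z)=\frac{\sin(\pi z/2)-\beta}{\sin(\pi z/2)+\beta},\qquad g(z)=\ell_{sz}\big(w(z)^N\phi\big)\,e^{-\kappa\beta\tan(\pi z/4)} .
$$
On the strip, $\operatorname{Re}\sin(\pi z/2)\ge0$. The denominator of $w$ therefore does not vanish, and $|w(z)|\le1$. For any vector $e$, the function $w\mapsto\langle e|w^N\phi\rangle$ is a power series with absolutely summable coefficients, because $N$ has spectrum in the nonnegative integers. Also, $\tan(\pi z/4)$ is holomorphic and bounded on the strip. Hence $g$ is bounded and continuous on the closed strip and holomorphic inside.

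For $z=iy$, the number $\tan(\pi z/4)$ is imaginary and $w(z)^N$ is a contraction. Thus $|g(iy)|\le1$.

For $z=1+iy$, we have $\sin(\pi z/2)=\cosh(\pi y/2)\ge\beta$. So $w(z)\in[0,1)$, and
$$
\frac{1-w(z)}{1+w(z)}=\frac{\beta}{\cosh(\pi y/2)}=\beta\operatorname{Re}\tan\frac{\pi z}4 .
$$
The second equality uses $\operatorname{Re}\tan(a+ib)=\sin2a/(\cos2a+\cosh2b)$. By (10) and (11), the exponential factors cancel and $|g(1+iy)|\le\lambda(\phi)^{s/2}$.

The three-lines theorem now gives $|g(t)|\le\lambda(\phi)^{st/2}$. Since $w(t)=0$ and $\beta\tan(\pi t/4)=c(t)/2$, this reads
$$
\sqrt f\,|\ell_{st}(\psi)|\le\lambda(\phi)^{st/2}e^{\kappa c(t)/2}. \tag{13}
$$
By (8), (9), and $\lambda(v)\le d\|v\|^2$,
$$
|\ell_{st}(\psi)|\ge\ell_{st}(u)-|\ell_{st}(\psi-u)|\ge e^{-stH(R|E)_u/2}-\sqrt d\,\|\psi-u\| .
$$
The right side of (13) does not depend on $u$. Let $u\to\psi$ through unit vectors with finite-rank marginals. By continuity of the conditional entropy, (13) holds with $e^{-stH(R|E)_\psi/2}$ in place of $|\ell_{st}(\psi)|$. Taking logarithms proves (12). ∎

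## 4 Uniform projective-norm bounds for bosonic dilations

For an operator $O$ on $D$, write $\widetilde O=U(I_A\otimes O)U^\dagger$. Since $U$ is Gaussian, $\widetilde{W(\xi)}$ is a phase times a displacement on $BE$. It is therefore a product of a unitary on $B$ and a unitary on $E$. By (1), every trace-class $O$ satisfies
$$
\|\widetilde O\|_\pi\le\int|\chi_O|\,d\xi \tag{14}
$$
for the cut $B:E$. The same argument applies to operators on $A$.

### 4.1 Vacuum ancillas

**Lemma 3.** *If $\omega$ is the vacuum, then $N=U\hat n_DU^\dagger$ is a $(1,k)$-counter whose kernel is the range of $V$.*

*Proof.* The kernel is $U(A\otimes|0\rangle)$, which is the range of $V$. On one mode, $(1-w)w^{\hat n}$ is the thermal state of mean photon number $w/(1-w)$. So on $k$ modes,
$$
\chi_{w^{\hat n}}(\xi)=(1-w)^{-k}\exp\Big(-\frac{1+w}{2(1-w)}|\xi|^2\Big).
$$
Integrating and using (14), we obtain
$$
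\|w^N\|_\pi\le\Big(\frac2{1+w}\Big)^k=\Big(1+\frac{1-w}{1+w}\Big)^k, \tag{15}
$$
which implies (11) with $s=1$ and $\kappa=k$. ∎

### 4.2 Ancillas with a finite moment

**Lemma 4.** *Suppose that $\mu=\langle\omega|(1+\hat n)^\alpha|\omega\rangle<\infty$, and choose $s\in(0,1]$ with $sk<\alpha$. Then $N=I-VV^\dagger$ is an $(s,\kappa)$-counter for a finite $\kappa$ depending only on $k,\alpha,s,\mu$.*

*Proof.* Let $O$ be supported, on both sides, on the subspace with at most $r$ photons. Then $[a_j,O]$ is supported on at most $r+1$ photons, and
$$
\sum_j\|[a_j,O]\|_2^2\le2\sum_j\|a_jO\|_2^2+2\sum_j\|Oa_j\|_2^2\le4(r+k)\|O\|_2^2 .
$$
The relation $[a_j,W(\xi)]=\xi_jW(\xi)$ gives $\chi_{[a_j,O]}=-\xi_j\chi_O$. Take $k+1$ successive commutators and apply the first identity in (1). With $b=4(r+2k)$, this yields
$$
\int|\xi|^{2k+2}|\chi_O|^2\,d\xi\le b^{k+1}\|O\|_2^2 .
$$
Polar coordinates give
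$$
\int\frac{d\xi}{1+(|\xi|^2/b)^{k+1}}=\frac{b^k}{(k-1)!}\int_0^\infty\frac{x^{k-1}\,dx}{1+x^{k+1}}\le2b^k .
$$
By Cauchy–Schwarz with the weight $1+(|\xi|^2/b)^{k+1}$, and by (14),
$$
\|\widetilde O\|_\pi\le2b^{k/2}\|O\|_2. \tag{16}
$$

For $j\ge0$, let $\omega_j$ be the component of $\omega$ on which $2^j\le1+\hat n<2^{j+1}$. Then $\|\omega_j\|^2\le\mu2^{-\alpha j}$. Put $O_{ij}=|\omega_i\rangle\langle\omega_j|$, so that $VV^\dagger=\sum_{i,j}\widetilde O_{ij}$. By (16) with $r=2^{i+j+1}$, there is a constant $C_k$ such that
$$
\|\widetilde O_{ij}\|=\|\omega_i\|\|\omega_j\|,\qquad\|\widetilde O_{ij}\|_\pi\le C_k2^{k(i+j)/2}\|\omega_i\|\|\omega_j\| .
$$
Consequently,
$$
\|VV^\dagger\|_{[s]}\le K:=C_k^s\,\mu\Big(\sum_{j\ge0}2^{(sk-\alpha)j/2}\Big)^2<\infty .
$$
Finally, $w^N=wI+(1-w)VV^\dagger$, so $\|w^N\|_{[s]}\le1+(1-w)K$. This gives (11) with $\kappa=2K$. ∎

## 5 The ideal vector of a code

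For quantum codes, the following construction is a form of the first step in [11]. Private codes require two min-entropy bounds for one vector.

### 5.1 Quantum codes

Suppose that the input is pure and $F>0$. Let $\psi_0\in R\otimes\operatorname{ran}V^{\otimes n}$ be the joint output, and dilate the decoder to an isometry $J:B^n\to\widehat RB'$. The projection of $J\psi_0$ onto $\Phi_M$ equals $\sqrt F\,\Phi_M\otimes\theta$ for a unit vector $\theta$ on $B'E^n$.

Define $\phi=J^\dagger(\Phi_M\otimes\theta)$. Since $J^\dagger$ is a contraction on the receiver's side,
$$
\|\phi\|\le1,\qquad\langle\phi|\psi_0\rangle=\sqrt F,\qquad\phi_{RE^n}\le I_R\otimes\theta_{E^n}/M. \tag{17}
$$

### 5.2 Private codes

Fix a state $\tau$ with $F_\tau>0$. Purify each $\rho_x$ with a sufficiently large system $A'$, and let $\psi_x$ be the resulting output on $A'B^nE^n$. Put
$$
\psi_0=\frac1{\sqrt M}\sum_{x=1}^M|xx\rangle_{XX'}\otimes\psi_x,\qquad J=\sum_x|x\rangle_{\widehat X}\otimes\sqrt{\Lambda_x}.
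$$
Let $\sigma_x$ be the marginal of $\sqrt{\Lambda_x}\psi_x$ on $E^n$. Both states in the definition of $F_\tau$ are block diagonal in $X\widehat X$, so
$$
\sqrt{F_\tau}=\frac1M\sum_x\|\sqrt{\sigma_x}\sqrt\tau\|_1 .
$$
Uhlmann's theorem supplies purifications $\theta_x$ of $\tau$ on $A'B^nE^n$ with $\langle\theta_x|\sqrt{\Lambda_x}\psi_x\rangle=\|\sqrt{\sigma_x}\sqrt\tau\|_1$. Define
$$
\Theta=\frac1{\sqrt M}\sum_x|xxx\rangle_{XX'\widehat X}\otimes\theta_x,\qquad\phi=J^\dagger\Theta .
$$
Then $\|\phi\|\le1$ and $\langle\phi|\psi_0\rangle=\sqrt{F_\tau}$.

Write $E_+=X'A'E^n$. Since $J^\dagger$ is a contraction, $\phi_{XE_+}\le\Theta_{XE_+}$. The latter operator is block diagonal in $X$, because $\widehat X$ has been traced out, and each block is at most the sum $\Theta_{E_+}$ of all blocks. Also, $\Theta_{XE^n}=I_X\otimes\tau/M$. Hence
$$
\phi_{XE^n}\le I_X\otimes\tau/M,\qquad\phi_{XE_+}\le I_X\otimes\Theta_{E_+}. \tag{18}
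$$

## 6 Completion of the proofs

The unconstrained capacities enter only through the following form of the direct coding theorems, proved in Appendix A.

**Lemma 5.** *(a) If $R$ is finite dimensional and $\psi\in R\otimes\operatorname{ran}V^{\otimes n}$ is a unit vector, then $H(R|E^n)_\psi\le nQ(\mathcal N)$.*

*(b) For every finite ensemble of states on $A^n$, with label $X$, the output satisfies $H(X|E^n)-H(X|B^n)\le nP(\mathcal N)$.*

### 6.1 Proofs of Theorems 1 and 2

Let $N$ be an $(s,\kappa)$-counter on $B\otimes E$ whose kernel is the range of $V$. By submultiplicativity, $N_1+\dots+N_n$ is an $(s,n\kappa)$-counter on $B^n\otimes E^n$. Its kernel projector is $\Pi=(VV^\dagger)^{\otimes n}$. We claim that, with $\delta$ as in (3),
$$
F\le\exp\big(-st\delta+n\kappa\,c(t)\big)\qquad\text{for }0<t\le1. \tag{19}
$$

*Quantum codes.* The fidelity is linear in the input, so a spectral decomposition reduces the claim to pure inputs. For the vector in (17), $\lambda(\phi)\le1/M$. Also $\|\Pi\phi\|^2\ge F$, because $\Pi\psi_0=\psi_0$. The normalized projection $\psi$ is the output of some input on $RA^n$. Lemma 5(a) and Proposition 1 give
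$$
nQ(\mathcal N)\ge H(R|E^n)_\psi\ge\ln M-\frac{\ln(1/F)+n\kappa\,c(t)}{st},
$$
which is (19).

*Private codes.* Take $\phi$ from Section 5.2, so that $\|\Pi\phi\|^2\ge F_\tau$. Let $\psi$ be its normalized projection, and put
$$
\varepsilon=\frac{\ln(1/F_\tau)+n\kappa\,c(t)}{st}.
$$
Apply Proposition 1 twice with $R=X$: first to the cut $X'A'B^n:E^n$, and then to the cut $B^n:E_+$. The vector $\psi$ is the same in both cases. The two bounds in (18) give
$$
H(X|E^n)_\psi\ge\ln M-\varepsilon,\qquad-H(X|B^n)_\psi=H(X|E_+)_\psi\ge-\varepsilon .
$$
Since $\Pi$ does not act on $XX'$, we can write $\psi=\sum_x\sqrt{q_x}\,|xx\rangle\otimes V^{\otimes n}\zeta_x$, with a distribution $q$ and unit vectors $\zeta_x$ on $A'A^n$. Its marginals on $XB^n$ and $XE^n$ are thus those of an input ensemble. Adding the two inequalities and using Lemma 5(b) gives $nP(\mathcal N)\ge\ln M-2\varepsilon$. This is (19) for $F_\tau$, and we take the supremum over $\tau$.

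For a Gaussian channel, Lemma 3 gives $s=1$ and $\kappa=k$. This proves (4), the case $t=0$ being trivial. The choices $t=1$ and $t=2\delta/(\pi^2nk)$ give the rest of Theorem 1.

For Theorem 2, use Lemma 4 with $s=\min\{1,\alpha/(2k)\}$. Both kinds of code have $\delta\ge n\Delta/2$. With $t=\min\{1,s\Delta/(\pi^2\kappa)\}$, we have $\kappa c(t)\le st\Delta/4$. So (19) gives $F\le e^{-nst\Delta/4}$, as required. ∎

### 6.2 Proof of Theorem 3

Let $\mathcal N$ have $m$ input modes and $k$ vacuum ancillas. Wilde and Qi [19] show that the energy-constrained quantum capacity equals the regularized energy-constrained coherent information, provided that Gibbs states exist at all temperatures and the output entropy is bounded at bounded input energy. Both conditions hold for the photon number and a Gaussian channel. Hence $H(R|E^n)_\psi\le nQ(\mathcal N,N')$ whenever $\psi$ is the output of a pure input with mean photon number at most $nN'$. Leaving a fraction of the uses in the vacuum also shows that
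$$
Q(\mathcal N,N')\le\frac{N'}{N_S}\,Q(\mathcal N,N_S)<\infty\qquad\text{for }N'\ge N_S. \tag{20}
$$

Consider a pure input, and take $\phi$ and $\psi_0$ from (17). Let $N_A$ be the total input photon number conjugated by $U^{\otimes n}$. It commutes with $\Pi$. Let $\psi_{\rm lo}$ be the component of $\psi_0$ with $N_A\le nN_S$. Then
$$
\sqrt F\le\sqrt p+|\langle\phi|\psi_{\rm lo}\rangle| .
$$
We may assume that the last term is nonzero and write it as $e^{-nx/2}$, with $x\ge0$. It remains to bound $x$ from below.

For $\gamma>0$, put $G=e^{-\gamma N_A}$. The calculation (15), applied to the input modes, gives
$$
\|G\|_\pi\le\Big(\frac2{1+e^{-\gamma}}\Big)^{nm}\le e^{\gamma nm/2}.
$$
Thus $\|G\phi\|\le1$, and $\lambda(G\phi)\le e^{\gamma nm}/M$ by Lemma 1. The vector $G^{-1}\psi_{\rm lo}$ lies in the range of $\Pi$ and has norm at most $e^{\gamma nN_S}$. Pairing it with $\Pi G\phi$ shows that
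$$
f:=\|\Pi G\phi\|^2\ge e^{-n(x+2\gamma N_S)} .
$$
For $\psi=\Pi G\phi/\sqrt f$, we have $\langle\psi|e^{2\gamma N_A}|\psi\rangle=\|\Pi\phi\|^2/f\le1/f$. By Jensen's inequality, its mean input photon number is at most $n(N_S+x/(2\gamma))$.

Now apply Proposition 1 to $G\phi$, and use (20). After division by $n$,
$$
\Delta\le\gamma m+\frac{2\gamma N_S}t+\frac{\pi^2kt}4+x\Big(\frac1t+\frac{Q(\mathcal N,N_S)}{2\gamma N_S}\Big).
$$
Choose $t$, and then $\gamma$, so that the first three terms on the right sum to at most $\Delta/2$. Then $x\ge2C$ for a constant $C>0$ independent of $n$ and of the code.

For a mixed input, both $F$ and $p$ are averages over a spectral decomposition. Minkowski's inequality extends the bound to that case. ∎

## 7 Conclusion and future research

For every bosonic Gaussian channel, a finite unconstrained quantum or private capacity is a sharp threshold, and the fidelity decays exponentially above it. The proof uses no degradability and no formula for the capacity. Hence every upper bound on these capacities is also an exponential strong-converse rate. This applies, for instance, to the exact low-noise values of [4].

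**Exact exponents.** We have not determined the optimal exponent, and we do not claim that the constant $\pi^2$ is optimal. For particular channels the exponent may grow faster than quadratically in the rate gap.

**Second-order terms.** Inequality (6) bounds the gain from a fixed error by $O(\sqrt n)$. It does not identify the coefficient of $\sqrt n$.

**Heavy-tailed ancillas.** Appendix B rules out exponential decay under logarithmic moment conditions alone. It leaves open whether a finite mean of $\ln(1+\hat n)$ implies a strong converse with slower decay.

## Appendix A Proof of Lemma 5

We use two finite-dimensional coding theorems.

- For any channel and any pure input on $RA$, rates below $-H(R|B)$ are achievable for entanglement generation [20].
- Suppose that a letter $x$ from a finite alphabet gives the receiver a state $\beta_x$ and the eavesdropper a state $\sigma_x$. For any distribution of $X$, rates below $H(X|E)-H(X|B)$ are achievable with a randomized encoder, vanishing decoding error, and vanishing trace-distance secrecy error [20, 21].

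A rate achievable for $\mathcal N^{\otimes n}$, divided by $n$, is achievable for $\mathcal N$. It therefore suffices to treat a single use of an arbitrary channel. Let $\mathcal T_j$ be the channel on $B$ that keeps the span of the first $j$ basis vectors and replaces the rest by the first basis vector. Then $(\mathrm{id}_R\otimes\mathcal T_j)(\rho)\to\rho$ in trace norm for every state $\rho$.

(a) The input that produces $\psi$ has Schmidt rank at most $\dim R$. Restrict the channel to the support of its marginal on $A$, and follow it by $\mathcal T_j$. The result is a finite-dimensional channel, and its codes are also codes for the original channel. So $-H(R|B)$, evaluated after $\mathcal T_j$, is at most $Q$. Let $j\to\infty$, and use continuity and $H(R|E)_\psi=-H(R|B)_\psi$.

(b) Let $\beta_x$ and $\sigma_x$ be the outputs on $B$ and $E$. Replace $\beta_x$ by $\mathcal T_j(\beta_x)$. Let $\sigma_x^{(j)}$ consist of the first $j$ terms of a spectral decomposition of $\sigma_x$, and replace $\sigma_x$ by
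$$
\hat\sigma_x=\sigma_x^{(j)}\oplus\big(1-\operatorname{Tr}\sigma_x^{(j)}\big)|x\rangle\langle x| .
$$
These finitely many states have a common finite-dimensional support. A single channel maps every $\hat\sigma_x$ to $\sigma_x$: it leaves the first summand unchanged and, on reading the flag $x$, prepares the normalized tail of $\sigma_x$.

A code that is reliable and secret for the modified states is therefore reliable and secret for the original ones. Its trace distance from an ideal key is at most the sum of the two errors, so $F\to1$. Hence $H(X|E)-H(X|B)\le P$ for the modified states. These converge to the original states as $j\to\infty$, and continuity completes the proof. ∎

## Appendix B Two limiting examples

**Proposition 2.** *(a) The pure-loss channel of transmissivity $1/2$ has $Q=0$. For each $a>0$ and all large even $n$, it admits quantum codes with $\ln M\ge a\sqrt n$ and fidelity bounded away from zero. At a small fixed rate $\Delta$, it admits quantum codes with*
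$$
-\frac1n\ln F\le\frac{\Delta^2}{(\ln2)^2}+O(\Delta^4)+o(1).
$$

*(b) There is a channel of the form (2) such that $Q<\infty$, all moments of $\ln(1+\hat n)$ in $\omega$ are finite, and every rate is attained by quantum codes with $F\ge e^{-O(\sqrt n)}$.*

*Proof.* (a) The value $Q=0$ is from [3]. The rest is the standard random stabilizer argument for erasures.

Encoding each qubit as one photon in two modes turns $n=2l$ uses into $l$ qubit erasure channels with erasure probability $1/2$. Choose a uniformly random stabilizer code with $b$ logical qubits. A fixed nonidentity Pauli operator commutes with its stabilizer with probability at most $2^{b-l}$. By the union bound, a given set of $e$ erasures is correctable with probability at least $1-2^{2e+b-l}$. Some code therefore has
$$
F\ge\tfrac12\Pr[\,2e\le l-b-1\,],\qquad e\sim\operatorname{Bin}(l,\tfrac12).
$$
For $b=\lceil a\sqrt n/\ln2\rceil$, apply the central limit theorem. For $b=\lceil n\Delta/\ln2\rceil$, put $y=2\Delta/\ln2$. The binomial tail then equals $\exp\big(-l[y^2/2+O(y^4)+o(1)]\big)$, which gives the second claim.

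(b) Let $\mathcal A_\nu$ apply $W(\xi)$ to one mode, where $\xi$ is a centered circular Gaussian with $\mathbb E|\xi|^2=\nu\le1$. This channel is generated by the unitary $e^{iq_2q_A}e^{-iq_1p_A}$, with ancilla modes 1 and 2 in squeezed vacua of position variance $\nu$. Let $\zeta_j$ be this two-mode state for $\nu=2^{-j}$. Its mean photon number is at most $2^j$.

With probabilities $p_j\propto e^{-\sqrt j}$ for $j\ge1$, set
$$
\omega=\sum_j\sqrt{p_j}\;\zeta_j\otimes|j\rangle_3\otimes|j\rangle_4 .
$$
Give mode 3 to the receiver, and modes 1, 2, and 4 to the environment. The resulting channel is $\sum_jp_j\,\mathcal A_{2^{-j}}\otimes|j\rangle\langle j|$. Conditional on $j$, Markov's inequality shows that the moment of $\ln(1+\hat n)$ of order $a$ is $O(j^a)$. Since $\sum_jp_jj^a<\infty$, all these moments are finite in $\omega$.

The transposition bound [2] states that a code for a channel $\mathcal M$ has $F\le\|\mathsf T\circ\mathcal M\|_\diamond/M$, where $\mathsf T$ is the transpose. This norm is multiplicative, and it is at most $1/\nu$ for $\mathcal A_\nu$. Conditioning on the flags gives
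$$
F\le\mathbb E\min\{1,\,2^{j_1+\dots+j_n}/M\}.
$$
By the law of large numbers, $Q\le(\ln2)\sum_jjp_j<\infty$.

Finally, fix a rate $r>0$, and put $j=\lceil nr/\ln2\rceil$ and $M=2^j$. Send half of $\Phi_M$ through the first channel use, encoded in the lowest $M$ Fock levels, and decode by projecting onto those levels. The inequality $\cos x\ge1-x^2/2$ gives
$$
\operatorname{Re}\langle i|W(\xi)|i\rangle\ge1-\tfrac12(2i+1)|\xi|^2 .
$$
The average of $2i+1$ over $0\le i<M$ is $M$. Keeping only the event that the first flag equals $j$, we obtain
$$
F\ge p_j\,\mathbb E\Big|\frac1M\sum_{i<M}\langle i|W(\xi)|i\rangle\Big|^2\ge p_j\Big(1-\frac{2^{-j}M}2\Big)^2=\frac{p_j}4=e^{-O(\sqrt n)} .\qquad∎
$$
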